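\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\rs}{\rho^{\mathbb{R}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Lower bounds on the convergence factors of stationary iterative schemes for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Luo and Chen (arXiv:2405.16201) asked for the optimal parameters, beyond special cases, of two fixed point schemes for the absolute value equation $Ax-|x|=b$. We bound what any parameters can achieve in any stationary scheme that evaluates the absolute value once per step, with arbitrary preconditioners and arbitrary finite memory. Let $\nu\in(0,1)$ be the sign-real spectral radius of $A^{-1}$, let $\kappa=(1+\nu)/(1-\nu)$, and let $r$ be the worst local convergence factor of the scheme over the equations $Ax-D|x|=b$ with $|D|\le I$. For every $\nu$ and every large even order $n$, one explicit matrix forces $1-r\le\exp(-c_\nu\sqrt n)$ for all schemes. If $\kappa$ exceeds an absolute constant, it forces $1-r\le2\kappa^{-cn}$. Conversely, explicit parameters give $1-r\ge\kappa^{-n}$ for every matrix, and $1-r\ge\kappa^{-n/2}$ with momentum. For generalized equations $Ax+B|x|=b$ the maximization over $D$ is not needed. We construct uniquely solvable ones, of arbitrarily large order $N$, on which every explicit scheme that uses $|x|$ only through $B|x|$ has a local factor of at least $1-\exp(-c_\nu N^{1/14})$ for some $b$.
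\end{abstract}

\noindent\textbf{Keywords:} Absolute value equations; stationary iterative method; optimal iteration parameter; lower bound; sign-real spectral radius

\section{Introduction}

The subject of this paper is the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
together with the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
Ax+B|x|=b.
\end{equation}
The data are $A,B\in\R^{n\times n}$ and $b\in\R^n$, and $A$ is assumed nonsingular. Both equations can then be written as
\begin{equation}\label{eq:fix}
x=H|x|+g,
\end{equation}
with $g=A^{-1}b$, and with $H=A^{-1}$ or $H=-A^{-1}B$, respectively. They are closely tied to linear complementarity problems \cite{mame}; see \cite{survey} for a survey.

The solvability theory is complete. Equation~\eqref{eq:fix} has exactly one solution for every $g$ if and only if the sign-real spectral radius $\rs(H)$ is less than one (Lemma~\ref{lem:rump}). Fixed point schemes, in contrast, are usually analyzed under stronger assumptions such as $\|A^{-1}\|<1$ or $\rho(|A^{-1}|)<1$ \cite{rohf,kema,chyh,llch}.

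Liu, Luo and Chen \cite{llc} studied two schemes of Ali and Pan \cite{alpa}. Let $D_A$ and $-U_A$ be the diagonal and strictly upper triangular parts of $A$, and put $N_A=D_A-U_A+U_A^\top$ and $M_A=N_A-A$. Substituting $|x^{(k)}|+b=Ay^{(k+1)}$ shows that the two schemes are the cases $P=\lambda EN_A$ and $P=\lambda EA+D_A^{-1}M_A$ of the following algorithm. Their parameters are the scalar $\lambda>0$ and the matrix $E$.

\begin{alg}\label{alg:1}
Let $P\in\R^{n\times n}$ be nonsingular. Starting from $x^{(0)}$, compute for $k=0,1,\dots$
\[
y^{(k+1)}=H|x^{(k)}|+g,\qquad x^{(k+1)}=x^{(k)}-P\,(x^{(k)}-y^{(k+1)}).
\]
\end{alg}

\begin{theorem}[{\cite[Theorem 3.1]{llc}}]
Let $N_A$ be nonsingular, let $E$ be positive diagonal and let $P=\lambda EN_A$. If
\begin{equation}\label{eq:llc}
\lambda\|E\|+\|I-\lambda EN_A\|+\lambda\|A^{-1}\|\|EM_A\|<1,
\end{equation}
then AVE~\eqref{eq:ave} has a unique solution and Algorithm~\ref{alg:1} converges to it.
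\end{theorem}

For $E=N_A^{-1}$ it is shown in \cite{llc} that $\lambda=1$ is the best value satisfying \eqref{eq:llc}. This is the Picard iteration, and the optimal parameters in more general cases are left open. Note that \eqref{eq:llc} forces $\|A^{-1}\|<1$, because
\[
A^{-1}=(I-\lambda EN_A)A^{-1}+\lambda E+\lambda EM_AA^{-1}.
\]
Under this norm condition, the analysis of two other schemes in \cite{llch} also leads back to the Picard iteration.

This raises a basic question. Suppose only that the equation is uniquely solvable with a margin, that is, $\rs(H)\le\nu<1$. Do the optimal parameters, in these schemes or in any better one, give an iteration count polynomial in $n$ and $1/(1-\nu)$? To treat all such schemes at once, we use the following model.

\begin{alg}[General stationary scheme]\label{alg:2}
Starting from a state vector $w^{(0)}$ of any finite length, compute for $k=0,1,\dots$
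\[
x^{(k)}=Cw^{(k)}+L|x^{(k)}|+g_1,\qquad w^{(k+1)}=Tw^{(k)}+Q|x^{(k)}|+g_2 .
\]
The real matrices $C,L,T,Q$ do not depend on $g$. The matrix $L$ is lower triangular with $|L_{ii}|<1$, the matrix $I-T$ is nonsingular, and
\begin{equation}\label{eq:cons}
L+C(I-T)^{-1}Q=H,\qquad g_1+C(I-T)^{-1}g_2=g .
\end{equation}
\end{alg}

By \eqref{eq:cons}, fixed points correspond to solutions of \eqref{eq:fix}. The four matrices may depend on $H$ in any way, at any computational cost. The model contains Algorithm~\ref{alg:1}, the SOR-like iteration \cite{kema}, multistep methods with matrix coefficients and, through $L$, Gauss--Seidel sweeps. We say that a scheme is of \emph{residual type} if $L=0$ and $Q=Q_0H$ for some $Q_0$. For GAVE~\eqref{eq:gave} this means that it is explicit and uses $|x|$ only through $B|x|$. Algorithm~\ref{alg:1} is of residual type, with $C=I$, $T=I-P$ and $Q=PH$.

For $d\in[-1,1]^n$ and $D=\diag(d)$, put $T_d=T+QD(I-LD)^{-1}C$ and
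\[
r_0=\max_{s\in\{\pm1\}^n}\rho(T_s),\qquad r=\max_{d\in[-1,1]^n}\rho(T_d).
\]
Near a solution with sign vector $s\in\{\pm1\}^n$, the iteration is affine with matrix $T_s$. Every $s$ occurs for some $g$. So $r_0$ is the worst local convergence factor for equation~\eqref{eq:fix} itself, at solutions without zero entries.

The number $r\ge r_0$ is the worst such factor when $|x|$ may be replaced by $D|x|$ with $|D|\le I$. It is also the supremum of the local factors when each $|x_i|$ is smoothed to $(x_i^2+\varepsilon^2)^{1/2}$, however small $\varepsilon>0$ is. If $L=0$, then $T_d$ is a convex combination of the $T_s$, so a contraction constant valid for all $g$, in any norm, is at least $r$.

We measure slowness by $\Nn(r)=(1+r)/(1-r)$, with $\Nn(r)=\infty$ for $r\ge1$. For $r$ near one, this is about twice the number of steps that reduce the error by a factor $e$. Let $\kappa=(1+\nu)/(1-\nu)$. Our results answer the question in the negative, in the following senses.
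\begin{enumerate}
\item For every $\nu\in(0,1)$, however small, and every large even $n$, there is an explicit AVE with $\rs(A^{-1})=\nu$ on which every scheme has $\Nn(r)\ge\exp(c_\nu\sqrt n)$ (Theorem~\ref{thm:sqrt}).
\item If $\kappa$ exceeds an absolute constant, then $\Nn(r)\ge\kappa^{cn}$ on the same AVE (Theorem~\ref{thm:lin}). Explicit parameters in Algorithm~\ref{alg:1} always give $\Nn(r)\le\kappa^n$, and momentum gives $\kappa^{n/2}$ (Theorem~\ref{thm:up}). So for large $\kappa$ and even $n$, the optimal worst-case value of $\Nn(r)$ is $\kappa^{\Theta(n)}$.
\item For every $\nu\in(0,1)$ there are explicit GAVEs of arbitrarily large order $N$, with $B$ singular and $\rs(H)=\nu$, on which every scheme of residual type has $\Nn(r_0)\ge\exp(c_\nu N^{1/14})$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The closest earlier work is Tannenbaum's solution of the gain margin problem by conformal mapping \cite{tann}, and its use in \cite{ups} to prove that the heavy ball method is optimal for quadratic functions. That argument involves one uncertain gain and yields bounds of the form $\sqrt\kappa$. We use it in Lemma~\ref{lem:path}. What is new here is a way to accumulate these one-variable restrictions into a bound that grows superpolynomially with the dimension. To our knowledge, no such bound was known for schemes with unrestricted matrix parameters. Oracle lower bounds for contractions, such as \cite{jary}, do not apply, since our schemes know $H$ completely. Theorem~\ref{thm:up} is a quantitative version of the diagonal stabilization idea of Fisher and Fuller \cite{fifu}; see also \cite{ball}.

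Section~\ref{sec:pre} gathers the tools. Section~\ref{sec:conv} proves the lower bounds, and Section~\ref{sec:opt} constructs the parameters. Section~\ref{sec:ex} gives two examples that mark the scope of the results, and Section~\ref{sec:con} concludes.

\textbf{Notation.} Absolute values and inequalities of vectors and matrices are entrywise. We write $\|\cdot\|$ for the 2-norm, $\rho$ for the spectral radius, $\otimes$ for the Kronecker product, $\mathbf 1$ for the all-ones vector and $u_+$ for $\max\{u,0\}$. Always $D=\diag(d)$ and $S=\diag(s)$. The vectors $d^{i+}$ and $d^{i-}$ are obtained from $d$ by setting $d_i=1$ and $d_i=-1$. Finally, $\Ex[f;\mathcal A]$ is the expectation of $f$ times the indicator of the event $\mathcal A$.

\section{Preliminaries}\label{sec:pre}

The sign-real spectral radius $\rs(H)$ is the largest modulus of a real eigenvalue of any of the matrices $HS$ with $s\in\{\pm1\}^n$.

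\begin{lemma}[\cite{rump}; {see \cite[Theorem 2.1]{raru}}]\label{lem:rump}
The following are equivalent: $\rs(H)<1$; $\det(I-HS)>0$ for all $s\in\{\pm1\}^n$; equation~\eqref{eq:fix} has a unique solution for every $g$.
\end{lemma}

The next lemma is Cartan's extension of Montel's theorem, in the case of four functions. It is used only for Theorem~\ref{thm:exact}.

\begin{lemma}[\cite{cartan}; see also \cite{erem}]\label{lem:cartan}
Consider a sequence of quadruples $(f_1,\dots,f_4)$ of zero-free holomorphic functions on the unit disc with $f_1+\dots+f_4=0$. Along a subsequence, one of the following holds.
\begin{enumerate}
\item[(i)] For some $k$, all quotients $f_j/f_k$ are uniformly bounded on compact sets.
\item[(ii)] The indices split into two pairs, and $f_i/f_j\to-1$ uniformly on compact sets for each pair $\{i,j\}$.
\end{enumerate}
\end{lemma}

Our examples are built from the matrix $\Sigma_n=(\sgn(j-i))_{i,j=1}^n$, which appears as an extremal example in \cite{rump}.

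\begin{lemma}\label{lem:sigma}
For $n\ge2$ and real $\nu$,
\[
\det(I-\nu\Sigma_nD)=\Phi_\nu(d):=\frac12\prod_{i=1}^n(1+\nu d_i)+\frac12\prod_{i=1}^n(1-\nu d_i).
\]
Moreover $\rs(\Sigma_n)=1$, and $\Sigma_n$ is nonsingular for even $n$.
\end{lemma}
\begin{proof}
Every principal submatrix of order $k$ equals $\Sigma_k$. It is skew-symmetric, hence singular for odd $k$. For even $k$, expansion of the Pfaffian along the first row gives $\operatorname{Pf}\Sigma_k=\operatorname{Pf}\Sigma_{k-2}=1$, so $\det\Sigma_k=1$. Thus $\det(I-\nu\Sigma_nD)$ is the sum of $\prod_{i\in X}\nu d_i$ over all sets $X$ of even size, which is $\Phi_\nu(d)$. Finally, $\Phi_\nu(s)>0$ for $|\nu|<1$, while $\Phi_1(s)=0$ if $s$ has entries of both signs.
\end{proof}

For even $n$ and $\nu\in(0,1)$, the choice $H=\nu\Sigma_n$ is therefore the uniquely solvable AVE~\eqref{eq:ave} with $A=(\nu\Sigma_n)^{-1}$.

A polynomial $p$ is \emph{multiaffine} if it has degree at most one in each variable. Then
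\begin{equation}\label{eq:interp}
p(d)=\sum_{s\in\{\pm1\}^n}p(s)\prod_{i=1}^n\frac{1+s_id_i}{2}.
\end{equation}
We call $p$ \emph{positive} if all $p(s)$ are positive. For $d\in[-1,1]^n$, the terms of \eqref{eq:interp} divided by $p(d)$ then form a probability distribution $\Pb_{p,d}$ on $\{\pm1\}^n$, with expectation $\Ex_{p,d}$. If some zero entries $d_i$ are replaced by numbers $e_i$, this distribution is multiplied by $\prod(1+e_is_i)$ and renormalized. For $|d_i|<1$,
\begin{equation}\label{eq:mean}
\Ex_{p,d}\,s_i=\tanh\Big(\artanh d_i+\frac12\log\frac{p(d^{i+})}{p(d^{i-})}\Big).
\end{equation}
For $d_i=0$ this equals $\partial_ip(d)/p(d)$.

\section{Convergence analysis of Algorithm~\ref{alg:2}}\label{sec:conv}

We first show that a scheme deforms $\det(I-HD)$ into a product of one-variable factors. The deformation has bounded speed and takes time $\log\Nn(r)$. We then prove that every such deformation of $\Phi_\nu$ takes a long time.

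Fix $\bar r$ with $r_0<\bar r<1$. Put $t_*=\log\Nn(\bar r)$ and $z=z(t)=\bar r^{-1}\tanh((t_*-t)/2)$, and define
\begin{equation}\label{eq:pt}
p_t(d)=\det\begin{bmatrix}I-zT&-zQD\\-C&I-LD\end{bmatrix}=\det(I-LD)\det(I-zT_d).
\end{equation}

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item[(a)] For each $s\in\{\pm1\}^n$, the function $t\mapsto p_t(s)$ is holomorphic and zero-free on the strip $|\operatorname{Im}t|<\pi/2$. For real $t$, $p_t$ is a positive multiaffine polynomial. Moreover, $p_0$ is a positive multiple of $\det(I-HD)$, and $p_{t_*}(d)=\prod_i(1-L_{ii}d_i)$.
\item[(b)] If also $r<\bar r$, then $\big|\frac{d}{dt}\Ex_{p_t,d}\,s_i\big|\le1$ for all real $t$ and all $d\in[-1,1]^n$ with $|d_i|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $z(t)$ sends the strip onto the disc $|z|<1/\bar r$, with $z(0)=1$ and $z(t_*)=0$. So $p_t(d)\ne0$ whenever $\rho(T_d)\le\bar r$. Each $d_i$ occurs in one column of the block matrix, so $p_t$ is multiaffine. The formula for $p_{t_*}$ is immediate, and positivity for all real $t$ follows by continuity. By \eqref{eq:cons}, $p_0(d)=\det(I-T)\det(I-HD)$. This proves (a).

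For (b), let $F(t)=p_t(d^{i+})/p_t(d^{i-})$. No convex combination of the numerator and the denominator vanishes, so $F$ omits $(-\infty,0]$. Hence $\frac12\log F$ maps the strip into itself and the real line into itself. The hyperbolic density of the strip is constant on the real line. The Schwarz--Pick lemma therefore gives $|(\frac12\log F)'|\le1$ there, and (b) follows from \eqref{eq:mean}.
\end{proof}

\subsection{A lower bound for every solvability margin}

For $p=\Phi_\nu$, a small bias in a few entries of $d$ decides the average sign of all other coordinates. The next lemma shows that this sensitivity can be removed only slowly.

\begin{lemma}\label{lem:key}
For each $\nu\in(0,1)$ there are $\theta,c\in(0,1)$ with the following property. Let $q_0,\dots,q_J$ be positive multiaffine polynomials in $n$ variables. Suppose that $q_0$ is a multiple of $\Phi_\nu$, that $q_J$ is a product of one-variable factors, and that
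\begin{equation}\label{eq:step}
\big|\Ex_{q_{j+1},d}\,s_i-\Ex_{q_j,d}\,s_i\big|\le\theta
\end{equation}
for all $j<J$, all $i$ and all $d\in[-1,1]^n$ with $d_i=0$. Then $J+1>c\sqrt n$.
\end{lemma}
\begin{proof}
Put
\[
a=\frac1{1+\sqrt{1-\nu^2}},\qquad\beta=\frac{2a-1}{3a}=\frac{\nu^2a}3,\qquad\theta=\frac\beta4,\qquad\psi(u)=(1-u)(1+au)^2 .
\]
Then $\frac12<a<1$, $0<\beta<\frac13$ and $\artanh\nu=2\artanh(\nu a)$. The function $\psi$ is positive and strictly increasing on $[-1,\beta]$, and $\psi(0)=1$. Choose an integer $K\ge1$ with
\begin{equation}\label{eq:K}
(1-a\theta/2)^K\le\theta^2/16,\qquad 9\,\psi(-\theta/2)^K\le\theta^2/16 .
\end{equation}
Let $\tau_j=1+jK$, $\tau=\tau_J$, $\Lambda=(2+3K)\tau$ and $\varepsilon=4\Lambda/n$. Suppose that $J+1\le c\sqrt n$. If $c$ is small enough in terms of $\nu$, then
\begin{equation}\label{eq:small}
(J+1)\Lambda\le n/2,\qquad \Lambda\varepsilon\le\tfrac12\min\{\theta,1-a\}.
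\end{equation}

Give the numbers $0,\pm a,\pm1$ the charges $0,\pm1,\pm2$. For $d\in\{0,\pm a,\pm1\}^n$, let $\chi(d)$ be the total charge. Let $\mu_d(s)$ be the average of $s_i$ over the indices with $d_i=0$. We prove the following statement by induction on $j$.

\smallskip
\noindent$(\mathrm H_j)$\quad If $d$ has at most $n/2-j\Lambda$ nonzero entries and $\chi(d)=\pm\tau_j$, then $\pm\Ex_{q_j,d}\,\mu_d\ge\theta$.
\smallskip

If $\chi(d)=\pm1$ and $d_i=0$, then
\[
\Ex_{q_0,d}\,s_i=\nu\tanh\Big(\sum_h\artanh(\nu d_h)\Big)=\pm\nu^2a=\pm3\beta .
\]
So $(\mathrm H_0)$ holds. Now assume $(\mathrm H_j)$ for some $j<J$. Let $d$ have at most $n/2-(j+1)\Lambda$ nonzero entries, and let $\chi(d)=\tau_{j+1}$. The case of negative charge follows by reversing all signs. Write $\Pb,\Ex,\mu$ for $\Pb_{q_j,d},\Ex_{q_j,d},\mu_d$.

Take a list $e_1,\dots,e_l$ in $\{-1,\pm a\}$ with $l\le\Lambda$. Insert it into $d$ at uniformly random distinct zero positions $i_1,\dots,i_l$, and call the result $d'$. Deleting at most $\Lambda$ out of at least $n/2$ signs changes their average by at most $\varepsilon$. In particular, $|\mu_{d'}-\mu|\le\theta/2$. If $\chi(d')=\pm\tau_j$, then $(\mathrm H_j)$ gives
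\[
\Ex\Big[\prod_{h=1}^l(1+e_hs_{i_h})\,(\pm\mu-\theta/2)\Big]\ge0 .
\]
Let $\bar G(s)\ge0$ be the average of this product over the positions. Averaging the inequality yields
\begin{equation}\label{eq:farkas}
\frac\theta2\,\Ex[\bar G;\ \pm\mu\le0]\le\Ex[\bar G;\ \pm\mu\ge\theta/2].
\end{equation}

To estimate $\bar G$, fix $s$ and draw the positions one at a time. Given the earlier positions, the mean of $s_{i_h}$ is within $\varepsilon$ of $\mu$. Let $G=\prod_h(1+e_h\mu)$. By \eqref{eq:small},
\begin{equation}\label{eq:G}
G/2\le\bar G\le2G
\end{equation}
whenever every factor of $G$ is at least $1-a$. This is so for all $\mu$ if the list does not contain $-1$, and for $\mu\le\beta$ in any case.

The first list consists of $K$ entries $-a$. Then $\chi(d')=\tau_j$ and $G=(1-a\mu)^K$. From \eqref{eq:farkas}, \eqref{eq:G} and \eqref{eq:K},
\[
\Pb(\mu\le0)\le\frac8\theta(1-a\theta/2)^K\le\frac\theta2 .
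\]

The second list consists of $\tau_j+\tau_{j+1}$ entries $-a$ and $K\tau$ triples $(-1,a,a)$. Each triple has charge zero, so $\chi(d')=-\tau_j$, and
\[
G=(1-a\mu)^{\tau_j+\tau_{j+1}}\psi(\mu)^{K\tau}.
\]
For $0\le\mu\le\beta$ we have $G\ge(2/3)^{2\tau}$. For $\mu\le-\theta/2$ we have $G\le2^{2\tau}\psi(-\theta/2)^{K\tau}$. Hence
\[
\Pb(0\le\mu\le\beta)\le\frac8\theta\big(9\,\psi(-\theta/2)^K\big)^\tau\le\frac\theta2 .
\]

Thus $\Pb(\mu\le\beta)\le\theta$, and so $\Ex\mu\ge\beta-(1+\beta)\theta\ge2\theta$. Together with \eqref{eq:step}, this proves $(\mathrm H_{j+1})$.

Finally, let $d$ have $\tau$ entries $a$ and all other entries zero. By \eqref{eq:small}, $(\mathrm H_J)$ applies to both $d$ and $-d$, and gives expectations of opposite signs. But $q_J$ is a product, so these two expectations are equal by \eqref{eq:mean}. This contradiction proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sqrt}
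For each $\nu\in(0,1)$ there is $c_\nu>0$ such that, for all sufficiently large $n$, every instance of Algorithm~\ref{alg:2} for $H=\nu\Sigma_n$ satisfies $\Nn(r)\ge\exp(c_\nu\sqrt n)$.
\end{theorem}
\begin{proof}
We may assume $r<1$. Take $\bar r\in(r,1)$, $J=\lceil t_*/\theta\rceil$ and $q_j=p_{jt_*/J}$. By Lemmas~\ref{lem:sigma} and~\ref{lem:path}, these polynomials satisfy the assumptions of Lemma~\ref{lem:key}. Hence $t_*\ge\theta(c\sqrt n-2)$. Now let $\bar r$ decrease to $r$.
\end{proof}

\subsection{A lower bound with exponent linear in the dimension}

The constants in the next theorem have not been optimized.

\begin{theorem}\label{thm:lin}
Let $n$ be even, let $\nu\in(0,1)$, and suppose that $\log\kappa\ge10^6$. Then every instance of Algorithm~\ref{alg:2} for $H=\nu\Sigma_n$ satisfies $\Nn(r)\ge\kappa^{n/10^6}$.
\end{theorem}
\begin{proof}
Let $\gamma=\log\kappa$. If the claim fails, we can choose $\bar r\in(r,1)$ with $t_*\le\gamma n/10^6$. Then
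\begin{equation}\label{eq:budget}
25n+64t_*+16\le\gamma n/5000 .
\end{equation}
Identify $s$ with the set $X=\{i:s_i=1\}$. For a set $Y$ with $|Y|\ge n/2$, put
\begin{gather*}
V(X)=\frac{\gamma|X|(n-|X|)}n,\qquad \mu_Y(X)=\frac{|X\cap Y|}{|Y|},\\
h_Y(X)=\gamma\Big(1-\frac{|Y|}n\Big)|X\cap Y|-\gamma|X\setminus Y| .
\end{gather*}
With $j=|X\cap Y|$ and $k=|X\setminus Y|$, one has $V-h_Y=\frac\gamma n[\,j(|Y|-j)+k(2n-2j-k)]$. Therefore
\begin{equation}\label{eq:V}
\frac\gamma n|X|\,|Y\setminus X|\le V(X)-h_Y(X)\le2\gamma|X|,\qquad V(Y)=h_Y(Y).
\end{equation}
For $\tau\ge0$, consider the distribution on the sets $X$ with weights
\begin{equation}\label{eq:weight}
p_t(X)\exp\big(h_Y(X)-\tau\mu_Y(X)\big).
\end{equation}
The exponent is additive in $X$, so this is $\Pb_{p_t,d}$ for some $d\in(-1,1)^n$ independent of $t$. Let $\mathrm P(t,\tau)$ be the statement that $\Ex\mu_Y\le\frac14$ for all such $Y$, both for $p_t$ and for the reflected polynomial $p_t(-d)$. Reflection replaces $X$ by its complement, and it preserves $V$ and $p_0$.

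\emph{Step 1: $\mathrm P(0,24n)$ holds.} Up to a constant factor,
\[
p_0(X)=e^{-\gamma|X|}+e^{-\gamma(n-|X|)}\le2e^{-V(X)}.
\]
By \eqref{eq:V}, the weight of $X$ is at most $2e^{-24n\mu_Y(X)}$, while that of $\emptyset$ is at least one. So $\Pb(\mu_Y\ge\frac18)\le2^{n+1}e^{-3n}\le\frac18$, and $\Ex\mu_Y\le\frac14$.

\emph{Step 2: a small set and a large set both have large weight.} Assume $\mathrm P(t,\tau)$ and $\eta:=\tau+n\le\gamma n/5000$. Scale $p_t$ so that $u=\log p_t+V$ has maximum zero. Let $|Y|\ge n/2$. By Markov's inequality, the sets with $\mu_Y\le\frac12$ carry at least half of the weight. So their total weight is at least the weight of $Y$, which is $e^{u(Y)-\tau}$. Each of them has $|Y\setminus X|\ge n/4$, and hence weight at most $e^{u(X)-\gamma|X|/4}$. There are fewer than $e^n$ sets, so some $X$ satisfies
\begin{equation}\label{eq:move}
u(X)-\gamma|X|/4\ge u(Y)-\eta .
\end{equation}

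There is a set $Y$ with $|Y|\ge n/2$ and $u(Y)\ge-\eta$. Indeed, either a maximizer of $u$ will do, or we apply the reflected form of \eqref{eq:move} to a maximizer. The latter gives $u(Y)-\gamma(n-|Y|)/4\ge-\eta$, which implies both properties.

Apply \eqref{eq:move} to this $Y$, multiply by $8$ and use $u\le0$. We obtain a set $X_0$, and by reflection a set $X_1$, with
\begin{equation}\label{eq:poles}
u(X_0)-2\gamma|X_0|\ge-16\eta,\qquad u(X_1)-2\gamma(n-|X_1|)\ge-16\eta .
\end{equation}

\emph{Step 3: under the same assumptions, $\mathrm P(t',\tau+16)$ holds for $|t'-t|\le\frac14$.} Consider the weights \eqref{eq:weight} at time $t$, with $\tau+16$ in place of $\tau$. By \eqref{eq:V} and \eqref{eq:poles}, $X_0$ has weight at least $e^{-16\eta-\tau-16}$. A set with $\frac1{16}\le\mu_Y\le\frac12$ has $|X|\ge n/32$ and $|Y\setminus X|\ge n/4$, so its weight is at most $e^{-\gamma n/128}$. Hence
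\[
\Pb(\tfrac1{16}\le\mu_Y\le\tfrac12)\le\exp(17\eta+16-\gamma n/128)\le\tfrac1{32}.
\]
Passing from $\tau$ to $\tau+16$ multiplies the weights by $e^{-16\mu_Y}$. By $\mathrm P(t,\tau)$ and Jensen's inequality, the total weight is multiplied by at least $e^{-4}$. So $\Pb(\mu_Y>\frac12)\le e^{-8}/e^{-4}\le\frac1{32}$.

Thus $\Ex\mu_Y\le\frac18$ at time $t$. By Lemma~\ref{lem:path}(b), this expectation changes at speed at most $\frac12$. The reflected polynomial is treated in the same way.

\emph{Step 4: contradiction.} By \eqref{eq:budget}, Step 3 can be iterated up to time $t_*$, where $\tau=24n+16\lceil4t_*\rceil$ and still $\eta\le\gamma n/5000$. So \eqref{eq:poles} holds at time $t_*$. In particular $|X_0|\le n/2\le|X_1|$, and the function $f=\log p_{t_*}=u-V$ satisfies $f(X_0),f(X_1)\ge-16\eta$.

Choose $X$ with $X_0\cap X_1\subseteq X\subseteq X_0\cup X_1$ and $|X|=n/2$. Choose $X'$ so that the indicators of $X$ and $X'$ have the same sum as those of $X_0$ and $X_1$. Since $p_{t_*}$ is a product, $f$ is an affine function of the indicator. Therefore
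\[
-32\eta\le f(X_0)+f(X_1)=f(X)+f(X')\le-V(X)=-\gamma n/4,
\]
which contradicts $\eta\le\gamma n/5000$.
\end{proof}

\subsection{A lower bound for a single generalized equation}

We now assume only that $r_0<1$, so Lemma~\ref{lem:path}(b) is not available. We imitate an intermediate slope $d_i$ by a block of many signs. The difficulty is that a scheme may treat the members of a block very unequally. The first lemma deals with this, using the standard devices of maximal volume bases and rounding from an extreme point. The second lemma replaces the Schwarz--Pick lemma.

\begin{lemma}\label{lem:round}
Let $\mathcal F$ be a family of affine functions that are nonnegative on $[-1,1]^m$, and whose gradients span a space of dimension at most $\ell$, where $\ell\ge2$. For each integer $R\ge1$, one can fix at most $2\ell R$ coordinates at values $\pm1$ so that the resulting face, and each of its subfaces, has the following property. For every point $y$ of the face there is a vertex $\sigma$ of the same face with
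\[
|f(\sigma)-f(y)|\le\frac{\ell^2}{2R}f(y)\quad\text{for all }f\in\mathcal F .
\]
\end{lemma}
\begin{proof}
Write $f(y)=f_0+\sum_kf_ky_k$. There are vectors $a_k\in\R^\ell$, independent of $f$, and $u_f\in\R^\ell$ with $f_k=u_f^\top a_k$. Any finite family of vectors contains a basis of its span in which all members have coefficients in $[-1,1]$. To see this, take a basis of maximal volume and use Cramer's rule.

We perform $R$ rounds. In each round, choose such a basis among the vectors with unfixed indices, and call its index set $I_1$. Choose another among those that remain, with index set $I_2$. Then
\[
-\sum_{k\in I_2}a_k=\sum_{k\in I_1}\lambda_ka_k\quad\text{with }|\lambda_k|\le\ell .
\]
Fix $y_k=1$ on $I_2$, and fix $y_k=\pm1$ with $\lambda_ky_k\ge0$ on $I_1$. For every index $h$ that is still unfixed,
\[
|f_h|\le\sum_{k\in I_2}|f_k|=2\sum_{k\in I_2}(f_k)_++\sum_{k\in I_1}|\lambda_k|f_ky_k\le\ell\sum_{k\in I_1\cup I_2}(f_ky_k)_+ .
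\]
Nonnegativity gives $f_0\ge\sum_k|f_k|$. So for $y$ in the final face and every unfixed $h$,
\[
f(y)\ge2\sum_{k\text{ fixed}}(f_ky_k)_+\ge\frac{2R}\ell|f_h| .
\]

Given $y$ in a subface, consider the polytope of points $y'$ of that subface with $\sum_ky'_ka_k=\sum_ky_ka_k$. Every $f\in\mathcal F$ is constant on it. An extreme point of this polytope has at most $\ell$ coordinates in $(-1,1)$. Rounding each of them to a nearest sign changes $f$ by at most $\ell\max_h|f_h|$, where $h$ runs over the unfixed indices. This gives the claim.
\end{proof}

\begin{lemma}\label{lem:four}
For each $\theta>0$ there is $\delta\in(0,1)$ with the following property. Let $f_1,\dots,f_4$ be holomorphic and zero-free on the unit disc and positive on $(-1,1)$, with $f_1+f_2=f_3+f_4$. Let $0\le t\le\delta$, and suppose that $|f_3-f_4|\le\delta(f_3+f_4)$ at $0$ and at $t$. Then $v=(f_1-f_2)/(f_1+f_2)$ satisfies $|v(t)-v(0)|\le\theta/2$.
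\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$. Apply Lemma~\ref{lem:cartan} to $(f_1,f_2,-f_3,-f_4)$.

In case (i), the quotients $f_j/f_k$ and their derivatives are uniformly bounded near $0$, and $(f_1+f_2)/f_k\ge1$ on the real line. So $v'$ is uniformly bounded on a real neighborhood of $0$, and $v(t)-v(0)\to0$.

In case (ii), positivity excludes the pair $\{1,2\}$. So $f_1/f_3\to1$ and $f_2/f_4\to1$, possibly after exchanging $f_3$ and $f_4$. Since $f_3/f_4\to1$ at $0$ and at $t$, both $v(0)$ and $v(t)$ tend to zero. Either case gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\nu\in(0,1)$, $n\ge2$, $m=4n^6$, $N=nm$ and
\[
H=\nu\Sigma_n\otimes\tfrac1m\mathbf1\mathbf1^\top\in\R^{N\times N}.
\]
Then $\rs(H)=\nu$, so the GAVE $x-H|x|=b$ has a unique solution for every $b$. There is $c_\nu>0$ such that, for all sufficiently large $n$, every scheme of residual type for this equation satisfies $\Nn(r_0)\ge\exp(c_\nu N^{1/14})$.
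\end{theorem}
\begin{proof}
Split $d\in\R^N$ into $n$ blocks of length $m$, and let $\bar d\in\R^n$ be the vector of block averages. Write $H=ZF$ with $Z=\nu\Sigma_n\otimes\mathbf1$ and $F=I_n\otimes\frac1m\mathbf1^\top$. Then
\[
\det(I-HD)=\det(I_n-FDZ)=\Phi_\nu(\bar d).
\]
This identity holds for every real $\nu$, and it gives $\rs(H)=\nu$ as in Lemma~\ref{lem:sigma}.

We may assume $r_0<1$. Take $\bar r\in(r_0,1)$. Since $L=0$ and $Q=Q_0ZF$,
\[
p_t(d)=\det\begin{bmatrix}I-zT&-zQ_0Z\\-FDC&I_n\end{bmatrix}.
\]
Each block of $d$ enters one row only, so $p_t$ is affine in each block. For real $t$ we have $\det(I-zT)=p_t(0)>0$, and therefore
\begin{equation}\label{eq:rank}
p_t(d)=p_t(0)\det(I_n-FDW_t),\qquad W_t=zC(I-zT)^{-1}Q_0Z\in\R^{N\times n}.
\end{equation}
So, at a fixed real time, $p_t$ depends on each block only through $n$ linear forms, and these do not depend on the other blocks.

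Take $\theta$ and $c$ from Lemma~\ref{lem:key} for the parameter $\nu/2$, and take $\delta$ from Lemma~\ref{lem:four}. Let $J=\lceil t_*/\delta\rceil$ and $t_j=jt_*/J$. Suppose that $J+1\le c\sqrt n$. We derive a contradiction for large $n$.

For each block $i$, let $\mathcal F_i$ consist of $p_{t_0},\dots,p_{t_J}$, regarded as functions of that block, with the other blocks fixed anywhere in $[-1,1]^m$. By \eqref{eq:rank}, Lemma~\ref{lem:round} applies with $\ell=\lceil n^{3/2}\rceil$. Take $R=\lfloor n^6/(2\ell)\rfloor$. Then at most $m/4$ coordinates are fixed, and the relative error is $\varepsilon=\ell^2/(2R)=O(n^{-3/2})$. Fix further coordinates until exactly $m/4$ are fixed at $1$ and exactly $m/4$ at $-1$.

For $u\in[-1,1]$, let $y_i(u)$ be the point of this face whose free coordinates all equal $u$. Its average is $u/2$. Let $\sigma_i(u)$ be the vertex that Lemma~\ref{lem:round} assigns to it. For $d\in[-1,1]^n$, define
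\[
q_j(d)=p_{t_j}\big(y_1(d_1),\dots,y_n(d_n)\big).
\]
These are positive multiaffine polynomials, $q_0$ is a multiple of $\Phi_{\nu/2}$, and $q_J=1$.

It remains to check \eqref{eq:step}. Let $d_i=0$. Put $\sigma_h(d_h)$ in each block $h\ne i$. In block $i$ put, in turn, the four vertices
\[
y_i(1),\qquad y_i(-1),\qquad\sigma_i(0),\qquad2y_i(0)-\sigma_i(0).
\]
Call the resulting values of $p_t$ by $f_1(t),\dots,f_4(t)$. By Lemma~\ref{lem:path}(a), they are zero-free on the strip and positive for real $t$. Affinity in block $i$ gives $f_1+f_2=f_3+f_4$. The choice of $\sigma_i(0)$ gives $|f_3-f_4|\le\varepsilon(f_3+f_4)$ at every $t_j$. For large $n$, Lemma~\ref{lem:four} on the unit disc about $t_j$ yields $|v(t_{j+1})-v(t_j)|\le\theta/2$.

Now replace $\sigma_h(d_h)$ by $y_h(d_h)$, one block at a time. This shows that $f_1(t_j)/q_j(d^{i+})$ and $f_2(t_j)/q_j(d^{i-})$ lie between $(1-\varepsilon)^n$ and $(1+\varepsilon)^n$. By \eqref{eq:mean},
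\[
v(t_j)=\Ex_{q_j,d}\,s_i+O(n^{-1/2}),
\]
with an absolute implied constant. So \eqref{eq:step} holds for large $n$, contradicting Lemma~\ref{lem:key}.

Hence $t_*\ge\delta(c\sqrt n-2)$. Let $\bar r$ decrease to $r_0$, and recall that $N=4n^7$.
\end{proof}

\section{The optimal iteration parameters in the worst case}\label{sec:opt}

We now give parameters that match Theorem~\ref{thm:lin} up to the constant in the exponent. They use no information about $H$ except an upper bound on $\rs(H)$. The angle count in the proof is of the kind used by Kellogg \cite{kell} for $P$-matrices, and the momentum parameters are Polyak's \cite{poly}.

\begin{theorem}\label{thm:up}
Let $\rs(H)\le\nu$ with $\nu\in(0,1)$. Put
\[
\Omega=\diag(1,\kappa^{-1},\dots,\kappa^{1-n}),\qquad\alpha=(1+\nu)\kappa^{-n},\qquad\beta=1+\nu .
\]
For every $d\in[-1,1]^n$, all eigenvalues of $\Omega(I-HD)$ are real and lie in $[\alpha,\beta]$. Consequently:
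\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:1} with $P=\frac2{\alpha+\beta}\Omega$ satisfies $\Nn(r)\le\kappa^n$.
\item[(b)] With $\lambda=4/(\sqrt\alpha+\sqrt\beta)^2$ and $\varrho=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$, the scheme
\[
x^{(k+1)}=x^{(k)}-\lambda\Omega\,(x^{(k)}-H|x^{(k)}|-g)+\varrho^2(x^{(k)}-x^{(k-1)})
\]
satisfies $\Nn(r)\le\kappa^{n/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rump} and continuity, the numbers $c_s=2^{-n}\det(I-HS/\nu)$ are nonnegative. By \eqref{eq:interp},
\[
\det(I-H\diag(y))=\sum_sc_s\prod_i(1+\nu s_iy_i)\quad\text{for all }y\in\mathbb C^n,
\]
and in particular $\sum_sc_s=1$. Let $\omega_i=\kappa^{1-i}$. Taking $y_i=\omega_id_i/(\omega_i-\zeta)$ and clearing denominators gives the polynomial identity
\begin{equation}\label{eq:char}
\det\big(\Omega(I-HD)-\zeta I\big)=\sum_sc_s\prod_{i=1}^n\big(\omega_i(1+\nu s_id_i)-\zeta\big).
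\end{equation}

The intervals $[(1-\nu)\omega_i,(1+\nu)\omega_i]$ have disjoint interiors, and their union is $[\alpha,\beta]$. Let $\zeta\in\mathbb C\setminus[\alpha,\beta]$. As $s$ varies, the argument of the $i$th factor in \eqref{eq:char} varies by at most the angle under which the $i$th interval is seen from $\zeta$. These angles add up to the angle under which $[\alpha,\beta]$ is seen, which is less than $\pi$. So all the products lie in one open half-plane bounded by a line through $0$. Hence \eqref{eq:char} is nonzero, and $\zeta$ is not an eigenvalue.

In (a), $T_d=I-\frac2{\alpha+\beta}\Omega(I-HD)$. So $r\le(\beta-\alpha)/(\beta+\alpha)$, that is, $\Nn(r)\le\beta/\alpha=\kappa^n$.

In (b), use the state $(x^{(k)},x^{(k-1)})$. Each eigenvalue $z$ of $T_d$ solves
\[
z^2-(1+\varrho^2-\lambda\zeta)z+\varrho^2=0
\]
for some $\zeta\in[\alpha,\beta]$. Since $|1+\varrho^2-\lambda\zeta|\le2\varrho$, both roots have modulus $\varrho$. Finally, $\Nn(\varrho)=\kappa^{n/2}$.
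\end{proof}

Theorems~\ref{thm:lin} and~\ref{thm:up} together give the following.

\begin{corollary}\label{cor:minimax}
Let $n$ be even and $\log\kappa\ge10^6$. Then
\[
\kappa^{n/10^6}\le\sup_A\ \inf\ \Nn(r)\le\kappa^{n/2}.
\]
Here the supremum is over nonsingular $A\in\R^{n\times n}$ with $\rs(A^{-1})\le\nu$, and the infimum is over all instances of Algorithm~\ref{alg:2} for AVE~\eqref{eq:ave}.
\end{corollary}

\begin{remark}
If $N_A$ is nonsingular, the choice in Theorem~\ref{thm:up}(a) is $E=\Omega N_A^{-1}$ and $\lambda=2/(\alpha+\beta)$ in the first scheme of \cite{llc}. It is a graded version of the choice $E=N_A^{-1}$ made there, and like that choice it need not be diagonal. In the range of Corollary~\ref{cor:minimax}, no preconditioner and no amount of memory improves its worst-case exponent by more than a constant factor. Theorem~\ref{thm:up} concerns local convergence factors and does not assert global convergence.
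\end{remark}

\section{Examples}\label{sec:ex}

Both examples use $H=\nu\Sigma_n$ with $\nu\in(0,1)$, and both are exact calculations.

\begin{example}
The equation in Theorems~\ref{thm:sqrt} and~\ref{thm:lin} is easy for a nonstationary method. For $0\le i\le n$, put $y_i=\nu\sum_{j>i}|x_j|-\nu\sum_{j\le i}|x_j|$. Then \eqref{eq:fix} becomes
\[
x_i+\nu|x_i|=y_{i-1}+g_i,\qquad y_i=x_i-\nu|x_i|-g_i,\qquad y_0+y_n=0 .
\]
The first two relations make $y_n$ an increasing function of $y_0$, with slopes in $[\kappa^{-n},\kappa^n]$. It can be evaluated in $O(n)$ operations, so bisection on $y_0$ solves the equation. The lower bounds thus express a limitation of stationary schemes rather than computational hardness.
\end{example}

\begin{example}
In Theorems~\ref{thm:sqrt} and~\ref{thm:lin}, $r$ cannot be replaced by $r_0$. By Lemma~\ref{lem:sigma}, an eigenvalue $\zeta\ne\pm\nu$ of $HS$ satisfies
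\[
\Big(\frac{\zeta+\nu}{\zeta-\nu}\Big)^{s_1+\dots+s_n}=-1 .
\]
So $\zeta$ is purely imaginary, and $|\zeta|\le\nu n$. Algorithm~\ref{alg:1} with $P=n^{-2}I$ therefore has $r_0\le1-(1-\nu)/(4n^2)$. By Theorem~\ref{thm:sqrt}, for large $n$ this polynomial rate is lost under the smoothing $(x_i^2+\varepsilon^2)^{1/2}$, however small $\varepsilon$ is. This is why Theorem~\ref{thm:exact} needs a different equation.
\end{example}

\section{Conclusions}\label{sec:con}

Unique solvability with a fixed margin does not ensure that a stationary scheme has parameters with a polynomial iteration count. For the AVE we proved this for all schemes of Algorithm~\ref{alg:2}, in terms of the factor $r$. For the GAVE we proved it for all schemes of residual type, in terms of the factor $r_0$ of the equation itself. For large $\kappa$ and even $n$, the optimal worst-case value of $\Nn(r)$ is $\kappa^{\Theta(n)}$, and a graded diagonal relaxation attains this order.

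Three questions remain open. We have no corresponding bound on $r_0$ for AVE~\eqref{eq:ave}, since the proof of Theorem~\ref{thm:exact} uses the low rank of $H$. We do not know whether $\sqrt n$ in Theorem~\ref{thm:sqrt} can be replaced by $n$ for small $\nu$. The best constant in the exponent of Corollary~\ref{cor:minimax} is also unknown.

\end{document}
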